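# The Query Complexity of Smooth Nonconvex Optimization with Correlated Additive Gradient Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two online estimators can have the same limiting single-step error and the same limiting cumulative variance, yet lead to different rates when their output enters a gradient oracle. We identify the responsible quantity for smooth nonconvex optimization with additive errors that are unaffected by the queries. For every known positive definite temporal second-moment matrix, we bound from both sides the number of queries needed to find an $\epsilon$-stationary point, in the worst case over dimension. The lower bound applies to all randomized algorithms and uses isotropic Gaussian errors. Both bounds count blocks of time on which a signed combination of the errors is small. They agree up to a constant factor in the accuracy and a factor in the number of blocks that is logarithmic in the horizon and in the norm of the inverse matrix. No logarithm is lost in our examples. Averaging two consecutive samples changes the complexity from $\epsilon^{-4}$ to $\epsilon^{-8/3}$. For stationary errors whose spectral density is bounded above and away from zero, the complexity as $\epsilon\to0$ is governed by the infimum of that density.

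## 1 Introduction

Suppose that a smooth nonconvex objective on $\mathbb R^d$ depends on an unknown mean:

$$F(\theta)=U(\theta)-\langle m,\theta\rangle,\qquad m=\mathbb EX,\qquad \mathbb E\|X-m\|^2=1.$$

An optimizer knows neither $U$ nor $m$. It submits one point $\theta_t$ per round and sees only $\nabla U(\theta_t)-\hat m_t$, where $\hat m_t$ is computed from independent samples $X_1,\dots,X_t$. Starting from $\hat m_1=X_1$, compare

$$\hat m_t=\tfrac13\hat m_{t-1}+\tfrac23X_t\qquad\text{and}\qquad \hat m_t=\tfrac12(X_{t-1}+X_t).$$

The note [1] evaluates such estimators by their single-step mean squared error (MSE) and by their cumulative variance $T^{-1}\mathbb E\|\sum_{t\le T}(\hat m_t-m)\|^2$. It shows that the cumulative criterion is the relevant one for averaged stochastic gradient descent (SGD) on strongly convex objectives. Both estimators above have limiting MSE $1/2$ and limiting cumulative variance $1$.

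Nevertheless, in the worst case over $d$, the objective and the law of $X$, reaching $\mathbb E\|\nabla F\|\le\epsilon$ takes order $\epsilon^{-4}$ queries with the first estimator and order $\epsilon^{-8/3}$ with the second. Which property of the errors determines how fast one can optimize?

An optimizer can alternate between its current point and a fixed reference point and subtract the answers. In doing so it chooses the signs with which the errors are combined. The gradient at the reference point must be estimated once, with weights summing to one. Every later gradient can then be measured with the most favorable signs.

We show that, in high dimension, no algorithm can improve on this strategy beyond constants and the logarithmic factor in Theorem 2. The result covers any positive definite pattern of temporal correlation, without stationarity or mixing. It does require errors that are additive and unaffected by the queries.

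## 2 Related work

For independent errors of variance $\sigma^2$, SGD finds an $\epsilon$-stationary point with $O(L\Delta\epsilon^{-2}+L\Delta\sigma^2\epsilon^{-4})$ queries [2]. Arjevani et al. [4] prove that this is optimal, building on the chain construction of Carmon et al. [3]. Their noise depends on the query and conceals the next coordinate of the chain, so their bound does not apply to additive errors. Drori and Shamir [5] prove lower bounds for SGD-type methods, including under Gaussian noise. Wu [6] treats noise whose moments grow with distance.

Arjevani et al. ask whether $\epsilon^{-4}$ remains optimal for mean-squared smooth oracles when each sample is queried only once. The uncorrelated case of Theorem 1 shows that it does. We make no priority claim for that special case, since our subject is the dependence on correlation.

Besides [1], the closest work on that dependence is by Koloskova et al. [7], who analyze gradient descent with linearly correlated additive noise. Their bounds concern that algorithm. For Markovian sampling, where the error may depend on the query, the bounds in [8, 9] grow with hitting or mixing times.

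Several of our tools are classical. Switching between a signal and a reference goes back to Dicke [11] and underlies experimental design with correlated errors [12]. Randomization against arbitrary noise appears in [13], reference gradients in [14], and descent with inexact gradients in [10]. We also use a determinant argument in the style of Lai and Wei [15], the $\pi/2$ inequality of Grothendieck and Nesterov [16], and the best linear unbiased estimator of a mean [17]. Our hard functions add a gate to the chain of [3].

### 2.1 Our Contributions

1. **A lower bound for every correlation pattern.** For each positive definite second-moment matrix, Theorem 1 bounds all randomized algorithms in sufficiently high dimension. The main new tool is a chain whose next direction stays hidden until the current direction has been located to within a constant angle.
2. **An attaining method.** When the matrix is known, gradient descent with switched queries attains this bound up to constants and a logarithm (Theorem 2). It gives the exact order of the complexity for recursive averages, two-sample averages, stationary errors with spectral density bounded above and away from zero, and power-law spectral densities.

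## 3 Main results

**Assumption 1** (Objective regularity). The function $F:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $F(0)-\inf F\le\Delta$.

At time $t$, an algorithm chooses $\theta_t$ as a measurable function of its random seed and the earlier answers. It receives

$$g_t=\nabla F(\theta_t)+b_t. \tag{3.1}$$

After $T$ queries it outputs a point $\theta_{T+1}$. Here $b_t$ is the total error, including any sampling noise.

Let $C=(C_{st})_{s,t\ge1}$ be a symmetric array whose leading blocks $C_T$ are positive definite. For a finitely supported real sequence $v$, write $\|v\|_C^2=v^\top Cv$.

**Assumption 2** (Correlated errors). The sequence $(b_t)$ is unaffected by the queries and independent of the seed. For every finitely supported $v$,

$$\mathbb E\Big\|\sum_t v_tb_t\Big\|^2\le\|v\|_C^2. \tag{3.2}$$

For example, take $b_t=\sum_{s\le t}W_{t,s}Z_s$ with scalar weights, $W_{t,t}\neq0$, and independent centered innovations satisfying $\mathbb E\|Z_s\|^2\le1$. Then (3.2) holds with $C=WW^\top$. Matrix weights and additional noise are covered by $C_{st}=\mathbb E\langle b_s,b_t\rangle$ whenever this array is positive definite.

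Let $T^*(\epsilon)$ be the least $T$ such that, in every dimension, some algorithm achieves $\mathbb E\|\nabla F(\theta_{T+1})\|\le\epsilon$ whenever Assumptions 1 and 2 hold. The algorithm may know $L,\Delta,\epsilon$ and $C$.

For $0\le s<t$, define

$$R_0(t)=\min\Big\{\|v\|_C: v\in\mathbb R^t,\ \sum_{j=1}^tv_j=1\Big\},\qquad R(s,t)=\min\Big\{\|v\|_C: v\in\mathbb R^t,\ \sum_{j=s+1}^t|v_j|=1\Big\}. \tag{3.3}$$

The first quantity is the error of the best weighted average. The second is the *resolution* of the block $(s,t]$. It permits arbitrary signs within the block and arbitrary weights before it. With $\inf\emptyset=\infty$, put

$$\tau_0(\delta)=\inf\{t:R_0(t)\le\delta\},\qquad \tau_k(\delta)=\inf\{t>\tau_{k-1}(\delta):R(\tau_{k-1}(\delta),t)\le\delta\}. \tag{3.4}$$

Thus $\tau_n(\delta)$ is the time needed for one average of accuracy $\delta$, followed by $n$ blocks of resolution $\delta$.

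**Theorem 1** (Lower bound for all algorithms). *There are universal constants $c,K>0$ such that, for every $C$ as above and every $\epsilon>0$ with $\epsilon^2\le cL\Delta$,*

$$T^*(\epsilon)\ge\tau_n(K\epsilon),\qquad n=\lfloor cL\Delta/\epsilon^2\rfloor. \tag{3.5}$$

*More precisely, for each $T<\tau_n(K\epsilon)$ there is a dimension $d=O(n^2\log(n(T+2)))$ with the following property. Let the errors be centered and jointly Gaussian with $\mathbb E[b_sb_t^\top]=C_{st}I_d/d$. Then every randomized algorithm has $\mathbb E\|\nabla F(\theta_{T+1})\|\ge2\epsilon$ on some $F$ satisfying Assumption 1.*

**Theorem 2** (Attainment by switched queries). *Let $N=\lceil4L\Delta/\epsilon^2\rceil$ and $\delta=\epsilon/6$. Then $T^*(\epsilon)\le T$ under either of the following conditions.*

*(a) $T\ge\tau_n(\delta)$, where*

$$n=\Big\lceil N\log_2\big(2+\epsilon^2T\|C_T^{-1}\|_{\rm op}\big)\Big\rceil. \tag{3.6}$$

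*(b) There are times $t_0<t_1<\dots<t_N\le T$ such that $R_0(t_0)\le\delta$ and each interval $(t_{k-1},t_k]$ supports a nonzero $v$ with $\|v\|_C\le\delta\|v\|_1$.*

*In both cases the algorithm takes $N$ inexact gradient steps and queries only the origin and its current iterate.*

If $\|C_T^{-1}\|_{\rm op}$ grows polynomially, the numbers of blocks in (3.5) and (3.6) differ by a factor $O(\log T)$ for $\epsilon\le1$. We do not claim that part (a) is sharp when this norm grows exponentially. Part (b) loses no logarithm, and it suffices for all the examples below.

### 3.1 Examples

We write $\asymp$ for equality up to constant factors. Derivations are in Appendix A.3.

**Example 1: Uncorrelated errors.** If $C=\sigma^2I$ and $\epsilon^2\le cL\Delta$, then, with universal constants,

$$T^*(\epsilon)\asymp\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big). \tag{3.7}$$

In the hard instance, the answers are gradients of the independent sample functions $F(\theta)+\langle b_t,\theta\rangle$, each of which is $L$-smooth. Smoothness of the sample functions therefore does not improve on $\epsilon^{-4}$ when each is queried once.

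The next two examples have $C=WW^\top$ with rows of $W$ summing to one, the normalization used in [1]. Every such invertible $W$ has $R_0(t)^2=1/t$. Hence no estimator in this class permits fewer than order $\epsilon^{-2}$ queries. We now fix $L$, $\Delta$ and the weights, and let $\epsilon\to0$.

**Example 2: Recursive average.** Let $b_1=Z_1$ and

$$b_t=(1-\gamma_t)b_{t-1}+\gamma_tZ_t,\qquad \gamma_t=at^{-\rho},\quad t\ge2,$$

where $0<a\le1$ and $0\le\rho\le1$. Then

$$\boxed{T^*(\epsilon)\asymp\epsilon^{-\max\{2,\ 4/(1+2\rho)\}}.} \tag{3.8}$$

The best possible order is reached exactly when $\rho\ge1/2$. Proposition 4 of [1] shows that $1/2<\rho<1$ minimizes the limiting cumulative variance. By (3.8), the same gains are also optimal in order for nonconvex optimization, despite their slow single-step convergence.

**Example 3: Two-sample average.** Let $b_1=Z_1$ and $b_t=(Z_{t-1}+Z_t)/2$ for $t\ge2$. Then

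$$\boxed{T^*(\epsilon)\asymp\epsilon^{-8/3}.} \tag{3.9}$$

The three criteria compare as follows. The first two criteria in the last two rows are computed in [1].

| Estimator | Single-step MSE | Limiting cumulative variance | Order of $T^*(\epsilon)$ |
|---|---|---|---|
| Fresh sample | $1$ | $1$ | $\epsilon^{-4}$ |
| Constant gain $2/3$ | $\to1/2$ | $1$ | $\epsilon^{-4}$ |
| Two-sample average | $1/2$ | $1$ | $\epsilon^{-8/3}$ |
| Gain $t^{-\rho}$, $1/2<\rho<1$ | $\asymp t^{-\rho}$ | $1$ | $\epsilon^{-2}$ |
| Running mean | $1/t$ | $2$ | $\epsilon^{-2}$ |

## 4 Spectral lower bound and attainability

For stationary errors, the resolution can be read from the spectrum. Suppose that

$$C_{st}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i(s-t)\omega}f(\omega)\,d\omega, \tag{4.1}$$

where $f$ is even, integrable and positive almost everywhere. If $f$ is continuous at zero, the cumulative variance tends to $f(0)$.

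**Proposition 3** (The spectral infimum). *Suppose that $f_*=\operatorname{ess\,inf}f>0$. There are universal constants $c',K'>0$ such that, for all $\epsilon$ below a threshold depending on $f$ and $L\Delta$,*

$$\tau_0(K\epsilon)+c'\frac{L\Delta f_*}{\epsilon^4}\ \le\ T^*(\epsilon)\ \le\ \tau_0(\epsilon/6)+K'\frac{L\Delta f_*}{\epsilon^4}. \tag{4.2}$$

*If $f$ is also bounded, then $T^*(\epsilon)\asymp L\Delta f_*\epsilon^{-4}$ as $\epsilon\to0$.*

Large spectral mass near zero affects only the term $\tau_0$, which is paid once. As a result, even an infinite limiting cumulative variance can leave the rate unchanged.

**Proposition 4** (Power-law memory). *Suppose that $f(\omega)\asymp|\omega|^{1-2H}$ on $[-\pi,\pi]$, where $0<H<1$. For fixed $L,\Delta$ and $\epsilon\to0$,*

$$T^*(\epsilon)\asymp\begin{cases}\epsilon^{-2-1/(1-H)},&0<H\le1/2,\\ \epsilon^{-4},&1/2\le H\le3/4,\\ \epsilon^{-1/(1-H)},&3/4\le H<1.\end{cases} \tag{4.3}$$

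Once the reference gradient has been estimated, the rate for uncorrelated errors is available without knowing $C$.

**Proposition 5** (Unknown correlations). *Let $N$ and $\delta$ be as in Theorem 2, and let Assumption 1 hold. Suppose that the errors are unaffected by the queries, independent of the seed, and satisfy*

$$\sup_t\mathbb E\|b_t\|^2\le\sigma^2,\qquad \mathbb E\Big\|\frac1{t_0}\sum_{t\le t_0}b_t\Big\|^2\le\delta^2$$

*for some $\sigma>0$ and $t_0\ge1$. Then an algorithm that knows only $L,\Delta,\epsilon,\sigma,t_0$ achieves $\mathbb E\|\nabla F\|\le\epsilon$ with $t_0+2N\lceil\sigma^2/\delta^2\rceil$ queries.*

## A Proofs

Throughout, $W$ is the lower triangular Cholesky factor of $C$, so $C=WW^\top$. The first $t$ entries of $W^{-1}v$ depend only on the first $t$ entries of $v$.

### A.1 Proof of Theorem 1

We first bound the information that a bounded signal can carry in one block. We then construct a function whose hidden directions must be found one at a time, and show that each direction takes a full block.

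**Lemma A.1** (Dual form of the resolution). *We have*

$$R_0(t)^{-2}=\mathbf 1^\top C_t^{-1}\mathbf 1,\qquad R(s,t)^{-2}=\max_{\zeta\in\{0\}^s\times\{\pm1\}^{t-s}}\zeta^\top C_t^{-1}\zeta. \tag{A.1}$$

*If $z_{s+1},\dots,z_t$ are vectors of norm at most one, then*

$$\sum_{i,j=s+1}^t(C_t^{-1})_{ij}\langle z_i,z_j\rangle\le\frac\pi2R(s,t)^{-2}. \tag{A.2}$$

*Proof.* The identities (A.1) follow from

$$\max_{v\ne0}\frac{\langle\zeta,v\rangle^2}{\|v\|_C^2}=\zeta^\top C_t^{-1}\zeta,\qquad \sum_{j=s+1}^t|v_j|=\max_\zeta\langle\zeta,v\rangle.$$

For (A.2), we recall the argument of [16]. Extend the $z_i$ to unit vectors using mutually orthogonal new coordinates. This can only increase the left side. Let $\zeta_i=\operatorname{sign}\langle z_i,Y\rangle$ for a standard Gaussian vector $Y$. Then $\mathbb E\zeta_i\zeta_j=(2/\pi)\arcsin\langle z_i,z_j\rangle$.

The arcsine series has nonnegative coefficients. By the Schur product theorem, $(\mathbb E\zeta_i\zeta_j)\succeq(2/\pi)(\langle z_i,z_j\rangle)$. Taking the trace against the corresponding block of $C_t^{-1}$ proves (A.2). $\square$

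For orthonormal $u_1,\dots,u_N\in\mathbb R^d$, write $y_i=\langle u_i,x\rangle$. Let $P_k$ be the projection onto the orthogonal complement of $u_1,\dots,u_k$, with $P_0=I$.

**Lemma A.2** (A gated chain). *There is a universal $B\ge1$ with the following property. For each $N\ge2$, there are $r\asymp\sqrt N$, $\kappa\asymp1/\sqrt N$ and smooth functions $G_0,\dots,G_N$ on $\mathbb R^d$, where $G_k$ involves only the directions $u_1,\dots,u_k$, such that:*

*(i) $\nabla G_N$ is $B$-Lipschitz, and $G_N(x)-\inf G_N\le BN$ whenever $\|x\|=16r$.*

*(ii) $\nabla G_N(x)=x/(16r)$ whenever $\|x\|\ge8r$.*

*(iii) $\|\nabla G_k-\nabla G_{k-1}\|\le B$ everywhere, for $1\le k\le N$.*

*(iv) Let $1\le k<N$. If $\|x\|>4r$, or if*

$$|y_k|\le\tfrac14\|P_{k-1}x\|\quad\text{and}\quad\max_{i>k}|y_i|<\kappa, \tag{A.3}$$

*then $\nabla G_N(x)=\nabla G_k(x)$ and $\|\nabla G_N(x)\|\ge1/4$.*

*Proof.* **Construction.** Fix a smooth nondecreasing $\Psi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Put $\chi=1-\Psi$. Fix a smooth nondecreasing $\Phi\ge0$ whose derivative is compactly supported and equals $1$ on $[-1,1]$. Define

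$$\ell(a,b)=\Psi(-a)\Phi(-b)-\Psi(a)\Phi(b),\qquad \varphi(a)=\Psi(2|a|)^2,\qquad \beta(a)=a^2\chi\Big(\frac{|a|}{2\kappa}\Big).$$

The link $\ell$ is a variant of the one in [3]. We have $(\varphi')^2=O(\varphi)$. We also have $0\le\beta\le4\kappa^2$, $\beta'=O(\kappa)$, $\beta''=O(1)$, and $\beta(a)=a^2$ for $|a|\le\kappa$.

Let $M=\max\{5,\ 4\sqrt2\,\|\Psi'\|_\infty\|\ell\|_\infty\}$. Choose $\kappa$ to be a sufficiently small universal multiple of $N^{-1/2}$, so that

$$4\kappa^2N\le\tfrac14,\qquad \sqrt N\,\|\beta'\|_\infty\le1,\qquad M\|\beta'\|_\infty\le\tfrac12. \tag{A.4}$$

With the convention $y_0=1$, set

$$A_k=\sum_{j=1}^k\ell(y_{j-1},y_j),\qquad D_k=\sum_{j=1}^k\ell(y_{j-1},y_j)\,\chi\Big(\sum_{i=j}^k\varphi(y_i)\Big),$$

$$q_k=\|P_kx\|^2+\sum_{i=1}^k\beta(y_i),\qquad J_k=A_k-\Psi(q_k)D_k+M\sqrt{1+q_k}.$$

Here $A_k$ is a chain, $D_k$ isolates its last active link, and $q_k$ is close to the squared distance from the span of the chain. The gate $\Psi(q_k)$ cancels the last link at points far from that span.

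Finally, define $h$ by $h(0)=0$ and $h'(a)=(a/4)\chi(a/(8r))$, where $r\ge\sqrt N$ is chosen below. Put

$$G_k(x)=\chi\Big(\frac{\|x\|}{4r}\Big)J_k(x)+h(\|x\|)+\frac{\|x\|^2}{32r}. \tag{A.5}$$

**Derivative bounds.** We have $A_k=O(N)$ and $\|\nabla A_k\|=O(\sqrt N)$. The Hessian of $A_k$ is tridiagonal in the coordinates $y_i$, with bounded entries, so its operator norm is $O(1)$.

At any point, at most one index $j$ satisfies both $|y_{j-1}|>1/2$ and $\max_{j\le i\le k}|y_i|\le1/2$. Every other summand of $D_k$ has a factor that vanishes there together with all its derivatives.

For the remaining summand, write $S=\sum_{i=j}^k\varphi(y_i)$. Wherever $\chi'(S)$ or $\chi''(S)$ is nonzero, we have $S\le1$, and hence $\|\nabla S\|^2=O(S)=O(1)$. The Hessian of $S$ is diagonal in the $y_i$ and bounded. Therefore $D_k$, its gradient and its Hessian are all $O(1)$.

By (A.4), $\|\nabla q_k\|\le2\sqrt{q_k}+1$. Also $\|\nabla^2q_k\|_{\rm op}=O(1)$. It follows that $\Psi(q_k)$ and $\sqrt{1+q_k}$ have bounded gradients and Hessians. Since $A_k-A_{k-1}$ is a single link, we obtain

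$$|J_k|=O(N+\|x\|),\quad \|\nabla J_k\|=O(\sqrt N),\quad \|\nabla^2J_k\|_{\rm op}=O(1),\quad \|\nabla J_k-\nabla J_{k-1}\|=O(1),$$

as well as $|J_k-J_{k-1}|=O(1+\|x\|)$.

The cutoff in (A.5) is supported on $\|x\|\le4r$, with gradient $O(1/r)$ and Hessian $O(1/r^2)$. Uniformly in $r\ge\sqrt N$, the first term of (A.5) therefore has gradient $O(\sqrt N)$ and Hessian $O(1)$, and (iii) holds. Choose $r$ to be a universal multiple of $\sqrt N$ so large that this gradient has norm at most $r/4$.

The two radial terms have bounded Hessians, and $0\le h\le8r^2=O(N)$. This gives (i). Property (ii) follows because $h$ is constant beyond $8r$.

**Concealment of the next direction.** If $\|x\|>4r$, all the $G_k$ agree near $x$. Suppose instead that (A.3) holds. Near $x$ we have $q_N=q_k$, the terms $\varphi(y_i)$ vanish for $i>k$, and the links with $j\ge k+2$ vanish. Consequently $A_N-A_k=D_N-D_k=\ell(y_k,y_{k+1})$, and

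$$J_N-J_k=\chi(q_k)\,\ell(y_k,y_{k+1}).$$

If $|y_k|<1/2$, the second factor vanishes near $x$. Otherwise,

$$q_k\ge\|P_{k-1}x\|^2-y_k^2\ge15y_k^2>1,$$

and the first factor vanishes near $x$. In either case $\nabla G_N(x)=\nabla G_k(x)$.

**Absence of stationary points.** If $\|x\|\ge4r$, the radial derivative of $G_N$ is at least $\|x\|/(16r)\ge1/4$. If $2r\le\|x\|\le4r$, it is at least $r/2-r/4\ge1/4$.

It remains to treat $\|x\|<2r$ under (A.3). In this case $|y_N|<1$ and

$$\nabla G_N=\nabla J_N+\Big(\frac14+\frac1{16r}\Big)x.$$

Write $p=P_Nx$. By (A.4), $\|p\|^2\le q_N\le\|p\|^2+1/4$.

Suppose that $\|p\|\ge1/2$. Moving in the direction $p$ changes $J_N$ only through $q_N$. Since $\Psi'(q_N)$ vanishes for $q_N\ge1$, the choice of $M$ gives

$$\Big\langle\nabla J_N,\frac p{\|p\|}\Big\rangle=2\|p\|\Big(\frac M{2\sqrt{1+q_N}}-\Psi'(q_N)D_N\Big)\ge\frac{M\|p\|}{2\sqrt{5/4+\|p\|^2}}\ge1.$$

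The radial term contributes with the same sign.

Suppose that $\|p\|<1/2$. Then $q_N<1/2$, so $\Psi(q_N)$ vanishes near $x$. Let $j\ge1$ be the first index with $|y_j|<1$. Both partial derivatives of $\ell$ are nonpositive, and $\partial_b\ell(a,b)=-1$ when $|a|\ge1$ and $|b|\le1$. Thus $\langle\nabla A_N,u_j\rangle\le-1$. Using (A.4),

$$\langle\nabla G_N,u_j\rangle\le-1+\tfrac14+\tfrac14+\tfrac1{16}<-\tfrac14.$$

This completes the proof of (iv). $\square$

*Proof of Theorem 1.* **Rescaling.** Take $c=1/(512B^2)$, $K=256B$ and $N=n+1\le2n$. Fix $T<\tau_n(K\epsilon)$ and $d\ge2N$. Draw a uniform orthonormal frame $u_1,\dots,u_N$ and an independent uniform unit vector $u_0$. Put

$$\tilde F(\theta)=G_N(\theta-16ru_0),\qquad F(\theta)=\frac{B(16\epsilon)^2}{L}\,\tilde F\Big(\frac{L\theta}{16B\epsilon}\Big).$$

By Lemma A.2(i), $F$ is $L$-smooth and $F(0)-\inf F\le256B^2\epsilon^2N/L\le\Delta$.

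Divide the answers by $16\epsilon$ and multiply the queries by $L/(16B\epsilon)$. The objective becomes $\tilde F$, the array $C$ is divided by $(16\epsilon)^2$, and the threshold $K\epsilon$ becomes $16B$. We work in these units and write $\tau_k=\tau_k(16B)$. The errors are $b=WZ$, with independent $Z_t\sim N(0,I_d/d)$.

It suffices to prove that $\|\nabla\tilde F(\theta_{T+1})\|\ge1/4$ with probability at least $1/2$. Averaging over the directions then produces a fixed $F$ with expected gradient norm at least $2\epsilon$.

**A staged oracle.** Set $\tau_{-1}=0$, and say that $t$ is in stage $k$ if $\tau_{k-1}<t\le\tau_k$. Each $t\le T+1$ is in a stage $k\le N-1$. Write $x_t=\theta_t-16ru_0$.

Run the algorithm against a modified oracle. In stage $0$ it answers $\theta_t/(16r)-u_0+b_t$. In stage $k\ge1$ it answers $\nabla G_k(x_t)+b_t$. Define the following events, with $t$ always restricted to $t\le T+1$.

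- $\mathcal B_0$: some $t$ in stage $0$ has $|\langle u_0,\theta_t\rangle|>\|\theta_t\|/4$.
- $\mathcal B_k$, for $1\le k<N$: some $t$ in stage $k$ has $|\langle u_k,x_t\rangle|>\|P_{k-1}x_t\|/4$.
- $\mathcal B_*$: some $t$ in a stage $k\ge1$ has $\|x_t\|\le4r$ and $|\langle u_i,x_t\rangle|\ge\kappa$ for some $i>k$.

Suppose that none of them occurs. In stage $0$,

$$\|x_t\|^2\ge\|\theta_t\|^2-8r\|\theta_t\|+256r^2\ge240r^2,$$

so Lemma A.2(ii) applies. In later stages, Lemma A.2(iv) applies. Hence every answer equals $\nabla\tilde F(\theta_t)+b_t$, and the modified run coincides with the true run by induction. Moreover, $\|\nabla\tilde F(\theta_{T+1})\|\ge1/4$. It remains to bound the probabilities of these events in the modified run.

We use the spherical cap bound [18, Lemma 2.2]: if $u$ is uniform on the unit sphere of $\mathbb R^m$ and $w$ is a unit vector, then $\mathbb P(|\langle u,w\rangle|\ge a)\le2e^{-ma^2/2}$.

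A query in stage $k$ is a function of the seed, the errors and $u_0,\dots,u_k$. Given these, each later $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Therefore

$$\mathbb P(\mathcal B_*)\le2N(T+1)\exp\Big(-\frac{d\kappa^2}{64r^2}\Big). \tag{A.6}$$

**Change of measure.** Fix a stage $k$ that meets $[1,T+1]$. Put $s=\tau_{k-1}$ and $t=\min(\tau_k,T+1)-1$. The event $\mathcal B_k$ is determined by the seed, the directions and the first $t$ answers.

Let $\mathbb P^\circ$ be their law when the answers in stage $k$ are changed as follows: omit $-u_0$ if $k=0$, and replace $G_k$ by $G_{k-1}$ if $k\ge1$. These answers do not involve $u_k$, so the cap bound gives

$$\mathbb P^\circ(\mathcal B_k)\le2(T+1)e^{-d/64}.$$

For $s<j\le t$, let $z_j$ be the difference between the two noiseless answers at $\theta_j$. Set $z_j=0$ for $j\le s$, and let $\mu=W^{-1}z$. Given the seed and the directions, $\mu_j$ is determined by the answers before time $j$. On every path,

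$$\sum_{j\le t}\|\mu_j\|^2=\sum_{i,j\le t}(C_t^{-1})_{ij}\langle z_i,z_j\rangle\le\frac1{128}. \tag{A.7}$$

Indeed, the sum is zero if $t=s$. Otherwise we use $t<\tau_k$. For $k=0$, every $z_j$ equals $-u_0$, so the sum is $R_0(t)^{-2}<(16B)^{-2}$. For $k\ge1$, Lemma A.2(iii) and (A.2) bound it by $(\pi/2)B^2/(16B)^2$.

Apply $W^{-1}$ to the answers. Under either law, the $j$th transformed answer is conditionally Gaussian with covariance $I_d/d$, and the two conditional means differ by $\mu_j$. Writing $Z_j$ for the innovations under $\mathbb P^\circ$, the likelihood ratio is

$$\mathcal L=\exp\Big(d\sum_{j\le t}\langle\mu_j,Z_j\rangle-\frac d2\sum_{j\le t}\|\mu_j\|^2\Big).$$

Its square equals $\exp(d\sum_j\|\mu_j\|^2)$ times the likelihood ratio for the shifts $2\mu_j$. The latter has mean one. Thus (A.7) gives $\mathbb E^\circ\mathcal L^2\le e^{d/128}$, and Cauchy–Schwarz yields

$$\mathbb P(\mathcal B_k)\le\sqrt{2(T+1)}\,e^{-d/256}. \tag{A.8}$$

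Since $r/\kappa\asymp N$, the sum of (A.6) and the $N$ bounds (A.8) is at most $1/2$ for some $d=O(N^2\log(N(T+1)))$. $\square$

### A.2 Proof of Theorem 2

*Proof.* **Reduction to gradient estimation.** Start at $x_1=0$ and set $x_{k+1}=x_k-\hat g_k/L$. Smoothness gives

$$F(x_{k+1})\le F(x_k)-\frac{\|\nabla F(x_k)\|^2}{2L}+\frac{\|\hat g_k-\nabla F(x_k)\|^2}{2L}.$$

Suppose that each $\hat g_k$ has root mean squared error at most $4\delta$. Summing gives

$$\frac1N\sum_{k=1}^N\mathbb E\|\nabla F(x_k)\|^2\le\frac{2L\Delta}N+16\delta^2\le\epsilon^2. \tag{A.9}$$

A uniformly chosen iterate is then a valid output. No independence between the estimation errors is needed.

In both parts, first query the origin until $R_0\le\delta$. The minimizing weights in (3.3) give an estimate $\hat g_0$ of $\nabla F(0)$ with root mean squared error at most $\delta$.

**Part (b).** Rescale the vector $v$ of block $k$, changing its sign if necessary, so that its positive entries sum to $1$ and its negative entries sum to $-\nu$ with $0\le\nu\le1$. Query $x_k$ where $v_t>0$, and query the origin elsewhere. Put $\hat g_k=\sum_tv_tg_t+\nu\hat g_0$. Then

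$$\hat g_k-\nabla F(x_k)=\sum_tv_tb_t+\nu\big(\hat g_0-\nabla F(0)\big).$$

By (3.2), the root mean square of this error is at most $2\delta+\delta$.

**Part (a): choosing blocks.** The optimal weights may now extend into earlier blocks, whose answers contain other unknown gradients. We eliminate those gradients by least squares and skip blocks where doing so is too costly.

Put $\lambda=1/(4\delta^2)$ and consider a block $I=(s,t]$ of (3.4). Write a maximizing sign vector in (A.1) as a difference of two indicators. By the triangle inequality, one of them, say $\mathbf 1_S$ with $S\subseteq I$, gives a vector $a=W^{-1}\mathbf 1_S$ satisfying

$$a_j=0\quad(j\le s),\qquad \|a_I\|^2\ge\lambda.$$

Maintain a matrix $V$, initially with the single column $W^{-1}\mathbf 1$. Let $\Gamma(t)$ be the Gram matrix of its columns restricted to the first $t$ rows. Initially $\det\Gamma(\tau_0)\ge\delta^{-2}\ge\lambda$.

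At block $I$, compute $\varrho=\det\Gamma(t)/\det\Gamma(s)$ using the current columns.

- If $\varrho>2$, skip the block by querying only the origin.
- If $\varrho\le2$, query the current iterate on $S$ and the origin elsewhere, and append $a$ to $V$.

This schedule depends only on $C$ and $\delta$.

**Accuracy on a used block.** On the first $t$ rows, let $\tilde a$ be the component of $a$ orthogonal to the old columns. Writing $V_I$ for their rows in $I$, we have

$$\|\tilde a\|^2=\min_w\big\{\|a_I-V_Iw\|^2+w^\top\Gamma(s)w\big\}=a_I^\top\big(\mathrm{Id}+V_I\Gamma(s)^{-1}V_I^\top\big)^{-1}a_I\ge\frac\lambda\varrho. \tag{A.10}$$

The last step holds because the matrix in parentheses has all eigenvalues at least one and has determinant $\varrho$.

Up to time $t$, the transformed answers $W^{-1}g$ consist of $W^{-1}b$, a combination of the old columns with vector coefficients, and the column $a$ with coefficient $\nabla F(x_k)-\nabla F(0)$. Therefore

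$$\|\tilde a\|^{-2}\sum_{j\le t}\tilde a_j(W^{-1}g)_j$$

estimates $\nabla F(x_k)-\nabla F(0)$. By (3.2) and (A.10), its mean squared error is at most $\|\tilde a\|^{-2}\le8\delta^2$. Adding $\hat g_0$ gives root mean squared error at most $(\sqrt8+1)\delta\le4\delta$.

**Counting used blocks.** A skipped block multiplies the Gram determinant by more than $2$. A used block multiplies it by $\varrho\|\tilde a\|^2\ge\lambda$. In particular, the Gram matrix stays positive definite.

Suppose that $k$ of the first $n$ blocks are used. Each column has squared norm at most $T\|C_T^{-1}\|_{\rm op}$ on the first $T$ rows. Hadamard's inequality gives

$$\lambda^{k+1}2^{n-k}\le\big(T\|C_T^{-1}\|_{\rm op}\big)^{k+1}.$$

Since $2/\lambda=8\delta^2\le\epsilon^2$, it follows that

$$n+1\le(k+1)\log_2\big(2+\epsilon^2T\|C_T^{-1}\|_{\rm op}\big).$$

By (3.6), $k\ge N$. Thus (A.9) applies. $\square$

### A.3 Derivations for the examples

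In each case, we apply Theorem 1 with $\delta=K\epsilon$ and Theorem 2(b) with $\delta=\epsilon/6$.

**Uncorrelated errors.** Cauchy–Schwarz gives $R_0(t)^2=\sigma^2/t$ and $R(s,t)^2=\sigma^2/(t-s)$. Uniform weights attain both. Hence $\tau_n(\delta)=(n+1)\lceil\sigma^2/\delta^2\rceil$, which proves (3.7).

**Normalized weights.** If $W\mathbf 1=\mathbf 1$, then $W^{-1}\mathbf 1=\mathbf 1$. By (A.1), $R_0(t)^2=1/t$ and $\tau_0(\delta)=\lceil\delta^{-2}\rceil$.

**Recursive average.** For $j\ge2$,

$$(W^{-1}\zeta)_j=\frac{\zeta_j-(1-\gamma_j)\zeta_{j-1}}{\gamma_j}.$$

The gains are nonincreasing, so (A.1) gives $R(s,t)^2\ge\gamma_t^2/(4(t-s))$ for $s\ge1$. Each of the $n$ blocks ending by time $\tau_n$ therefore has length at least $a^2\tau_n^{-2\rho}/(4\delta^2)$. Hence $\tau_n^{1+2\rho}\ge na^2/(4\delta^2)$. Together with $\tau_n\ge\delta^{-2}$, this proves the lower bound in (3.8).

For the upper bound, take

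$$t_0=\big\lceil\delta^{-2}+\delta^{-4/(1+2\rho)}\big\rceil,\qquad m=\big\lceil t_0^{-2\rho}\delta^{-2}\big\rceil.$$

Split a block of length $2m$ after $t_0$ into consecutive pairs. Sum the identities $b_j-(1-\gamma_j)b_{j-1}=\gamma_jZ_j$ over these pairs. The resulting weights satisfy $\|v\|_1\ge m$ and $\|v\|_C^2\le mt_0^{-2\rho}\le\delta^2m^2$. The number of queries is $t_0+2Nm=O(t_0)$, as required.

**Two-sample average.** The vector $\mu=W^{-1}\zeta$ satisfies $\mu_j=2\zeta_j-\mu_{j-1}$ for $j\ge2$. For signs supported on a block of length $m$, its entries on that block have absolute value at most $2m$. Thus $R^{-2}\le4m^3$, and every block in (3.4) has length at least $(2\delta)^{-2/3}$.

Conversely, for $s\ge1$, take

$$v_{s+j}=(-1)^j\min(j,2m-j),\qquad 1\le j<2m.$$

Then $\|v\|_1=m^2$. In $\sum_tv_tb_t$, exactly $2m$ innovations appear, each with coefficient $\pm1/2$. Hence $\|v\|_C^2/\|v\|_1^2=1/(2m^3)$. Blocks of length $O(\delta^{-2/3})$ suffice, which proves (3.9).

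### A.4 Proof of Proposition 3

*Proof.* Parseval's identity gives $\|v\|_C^2\ge f_*\|v\|_2^2$. Therefore $R(s,t)^2\ge f_*/(t-s)$, and

$$\tau_n(\delta)\ge\tau_0(\delta)+nf_*/\delta^2.$$

Theorem 1 yields the lower bound.

By the Fejér–Lebesgue theorem, $m^{-1}\sum_{s,t\le m}C_{st}\cos((s-t)\omega)\to f(\omega)$ for almost every $\omega$. Choose such an $\omega$ with $f(\omega)\le2f_*$. For all large $m$, the vectors $(\cos j\omega)_{j\le m}$ and $(\sin j\omega)_{j\le m}$ have squared $C$-norms summing to at most $3mf_*$.

Since $|\cos|+|\sin|\ge1$, one of these vectors has $\ell_1$-norm at least $m/2$. It satisfies $\|v\|_C^2\le(12f_*/m)\|v\|_1^2$, and so do its translates. For small $\delta$, take $m=\lceil12f_*/\delta^2\rceil$ in Theorem 2(b). This proves the upper bound.

If $f$ is bounded, uniform weights give $R_0(t)^2\le\|f\|_\infty/t$. Both $\tau_0$ terms in (4.2) are then $O(\epsilon^{-2})$. $\square$

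### A.5 Proof of Proposition 4

*Proof.* Write $\hat\zeta(\omega)=\sum_j\zeta_je^{ij\omega}$. Parseval's identity and Cauchy–Schwarz give

$$\langle v,\zeta\rangle^2\le\|v\|_C^2\cdot\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat\zeta(\omega)|^2}{f(\omega)}\,d\omega. \tag{A.11}$$

For the indicator $\zeta$ of $\{1,\dots,t\}$, we have $|\hat\zeta(\omega)|\le\min(t,\pi/|\omega|)$. Splitting the integrals at $|\omega|=1/t$ gives

$$\int|\hat\zeta|^2f=O(t^{2H}),\qquad \int|\hat\zeta|^2/f=O(t^{2-2H}).$$

The first estimate bounds $R_0$ from above, using uniform weights. The second bounds it from below, using (A.11). Thus $R_0(t)\asymp t^{H-1}$ and $\tau_0(\delta)\asymp\delta^{-1/(1-H)}$, in agreement with [17].

If $H\ge1/2$, then $f_*>0$. Proposition 3 gives $T^*(\epsilon)\asymp\epsilon^{-1/(1-H)}+\epsilon^{-4}$, which covers the last two cases of (4.3).

If $H<1/2$, let $\zeta$ be any sign vector on a block of length $m$. Then $|\hat\zeta|\le m$ and $\int|\hat\zeta|^2=2\pi m$. Splitting at $|\omega|=1/m$ gives

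$$\int|\hat\zeta|^2/f=O\big(m^2m^{-2H}+m^{1-2H}m\big)=O(m^{2-2H}).$$

By (A.11), the resolution of the block is at least a constant times $m^{H-1}$. Uniform weights on the block attain this order. Theorems 1 and 2(b) therefore give $T^*(\epsilon)\asymp\epsilon^{-2}\epsilon^{-1/(1-H)}$. $\square$

### A.6 Proof of Proposition 5

*Proof.* Let $\hat g_0$ be the average of $t_0$ answers at the origin, and put $m=\lceil\sigma^2/\delta^2\rceil$. For step $k$, use the next $m$ pairs of times. In each pair, an independent fair coin decides which time queries $x_k$ and which queries the origin.

The average of the $m$ differences estimates $\nabla F(x_k)-\nabla F(0)$. Its error is $m^{-1}\sum\pm(b_t-b_{t+1})$, with independent signs that are also independent of the errors. The mean square of this error is at most $4\sigma^2/m\le4\delta^2$. Adding $\hat g_0$ gives root mean squared error at most $3\delta$, and (A.9) completes the proof. $\square$
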